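# How Much of the Marchenko–Pastur Bulk Can Be Pruned? Exact Limits for Layerwise Data-Free Pruning of Spiked Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrices of deep neural networks (DNNs) are often modeled as a low-rank signal $S$ plus Gaussian noise $R$. Berlyand, Bourdais, Owhadi and Shmalo gave conditions under which deleting $R$ preserves the output and lowers the $L_2$-regularized loss by $\mu\|R\|_F^2$. A pruning algorithm, however, sees only $R+S$.

We determine, in the large-width limit, how much of this gain is available to an arbitrary rule that sees only the layer and must preserve its bilinear forms. The signal has fixed rank and delocalized singular vectors. Its singular values lie in a known set $\Sigma$ with at least one point below the spike threshold $\sigma_*$. If a fraction $p$ of the weights is kept, the least attainable squared Frobenius norm is asymptotically
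$$\frac{1-\prod_{\sigma\in\Sigma,\ \sigma<\sigma_*}(\sigma/\sigma_*)^4}{m(p)}\,\|R\|_F^2,$$
where $m(p)$ is the share of a Gaussian's variance carried by its largest $p$-fraction of magnitudes.

If $\Sigma$ contains an interval below the threshold, no positive fraction of the noise energy can be removed, and rescaled magnitude pruning is the asymptotically unique optimal rule. If all strengths are possible and an error $\varepsilon\sigma_*$ is tolerated, the removable fraction is $(4/\pi+o(1))\,\varepsilon\log(1/\varepsilon)$. We also characterize the attainable weight histograms and give a classifier whose optimal accuracy–sparsity curve is explicit.

## 1 Introduction

Trained DNNs can often lose many of their weights with little change in accuracy. Random matrix theory suggests an explanation. The spectrum of many weight matrices consists of a Marchenko–Pastur (MP) bulk and some outliers [3], so a layer may be written as $W=R+S$, with $R$ noise and $S$ a low-rank signal.

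Berlyand, Bourdais, Owhadi and Shmalo [1] built a pruning method for Vision Transformers on this picture. Before fine-tuning, it treats each layer separately and uses no data. Their Theorems 4.2 and 5.3 state that replacing $W$ by $S$ preserves accuracy and lowers the regularized loss by about $\mu\|R\|_F^2$. The first assumes that every spike of $S$ produces an outlier, while the second also admits weaker spikes. The sequel [2] gives sufficient conditions for a given component to be removable. These theorems do not say how well the component can be found from $W$. The experiments in [1] point to an obstacle: pruning small entries worked, but pruning small singular values did enough damage to be abandoned. See also [4].

Existing limits on compression address other questions. Rate–distortion bounds [5, 6] concern approximation of given weights, and [7] concerns pruning at initialization. Koyuncu [8] computes the cosine $\sqrt{m(p)}$ between an isotropic weight vector and its magnitude-pruned version. Achlioptas and McSherry [9] show that sampling and rescaling entries preserves low-rank structure. Optimal singular value shrinkage [10] discards the bulk, and with it the weak spikes. In our problem the pruned matrix need not approximate $W$ or $S$ in any norm, and a perfect answer with $O(N)$ parameters exists, namely $S$. The obstacle is a lack of information.

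The aim of this paper is to measure that obstacle exactly, for Gaussian noise and delocalized signals of fixed rank. The lower bounds hold for every measurable function of the layer, at any computational cost. They do not cover methods that use data or other layers.

Several ingredients come from earlier work. Bulk eigenvectors are known to be slightly aligned with weak spikes [12, 13], and the kernel in (2) below appears in [13] for Wigner matrices. Contiguity below the threshold is known [14], although we include a short proof. Replacing a spherical integral by a Gaussian one is a classical device [15, 16]. Entrywise maps are linearized around a spike in [17], for independent entries. Our contribution is the reduction of the pruning problem to interpolation in the Hardy space, with matching upper and lower bounds, and the formulas that follow.

Section 2 sets up the model. Section 3 describes a pruning strategy and an example. Section 4 states the main theorems and two key lemmas. Section 5 extends them to inexact outputs, general weight histograms and a three-layer ReLU network. The proofs are in the appendices.

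## 2 Noise in the weight layers of a DNN

### 2.1 The networks and the loss

Fix $c\in(0,1]$ and let $M=\lfloor cN\rfloor$. Let $W=R+S$ be $N\times M$, where $R$ has i.i.d. $\mathcal N(0,1/N)$ entries. Thus $\|R\|_F^2/M\to1$. Limits of random quantities are in probability as $N\to\infty$. We write $\|\cdot\|$ for the operator norm of a matrix, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $G$ for a standard normal variable with distribution function $\Phi$.

Consider networks with logits
$$X(s)=\psi_2\big(AW\psi_1(s)\big).\tag{1}$$
The features $\psi_1(s)$ and the rows of $A$ have bounded Euclidean norm, $A$ has a fixed number of rows, and $\psi_2$ is a fixed continuous map. None of them depends on $R$. The loss $L(W)$ is the cross-entropy on a training set of fixed size, plus $\mu\|W\|_F^2$ with $\mu>0$ fixed.

For unit vectors $a,b$ we have $a^TRb\sim\mathcal N(0,1/N)$. Replacing $W$ by $S$ therefore changes (1) by $o_P(1)$ and lowers $L$ by $\mu\|R\|_F^2+o_P(1)$, as in [1].

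### 2.2 The MP distribution and the spike threshold

Put $\lambda_\pm=(1\pm\sqrt c)^2$ and $\sigma_*=c^{1/4}$. Let $\nu$ be the law on $[\lambda_-,\lambda_+]$ with density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi c\lambda)$.

**Theorem 2.1 (known results).**

1. The empirical spectral distribution of $R^TR$ tends to $\nu$, and $\|R\|^2\to\lambda_+$ [19].
2. For fixed $\zeta>\lambda_+$, $\operatorname{tr}(\zeta-R^TR)^{-1}=M\int(\zeta-\lambda)^{-1}d\nu+O_P(1)$ [18].
3. For unit vectors $u,v$ independent of $R$ and $0\le\theta\le\sigma_*$, $\|R+\theta uv^T\|^2\to\lambda_+$ [11].

We call a strength $\sigma\in(0,\sigma_*)$ *weak*. We write $\mathbb P_\sigma$ for the model $W=R+\sigma uv^T$, with $u,v$ independent and uniform on their unit spheres. Under $\mathbb P_0$ we have $W=R$.

### 2.3 Pruning without access to the signal

A *rule* is a sequence of measurable maps $P=P_N(W,\omega)\in\mathbb R^{N\times M}$, where $\omega$ is independent auxiliary randomness. A rule may change the surviving weights arbitrarily. It has *density* $p\in(0,1]$ if its fraction of nonzero entries is at most $p+o_P(1)$. Define $t_p\ge0$ and $m(p)$ by
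$$\mathbb P(|G|>t_p)=p,\qquad m(p)=\mathbb E\big[G^2\mathbf 1\{|G|>t_p\}\big].$$

The *histogram* of a matrix $P$ is $\varrho_P=\frac1{NM}\sum_{i,j}\delta_{\sqrt N|P_{ij}|}$. Its second moment is $\|P\|_F^2/M$. Convergence of histograms is always in the quadratic Wasserstein distance.

## 3 Pruning a spiked layer

### 3.1 Pruning strategy based on a spectral filter

The substitution $t=(\lambda-1-c)/\sqrt c$ turns $\lambda\,d\nu$ into the semicircle law on $[-2,2]$. Its orthonormal polynomials $U_k$ satisfy $\sum_kz^kU_k(t)=(1-zt+z^2)^{-1}$.

Let $H^2$ be the Hardy space of series $F(w)=\sum_kf_kw^k$ with real coefficients and $\|F\|^2=\sum_kf_k^2<\infty$. The map $F\mapsto\widehat F(\lambda)=\sum_kf_kU_k(t)$ is an isometry from $H^2$ onto $L^2(\lambda\,d\nu)$. Define
$$F[W]=W\,\widehat F(W^TW).$$
We use this for polynomials, and for linear combinations of the kernels $k_z(w)=(1-zw)^{-1}$ with $0<z<1$. These satisfy $\langle F,k_z\rangle=F(z)$ and
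$$k_z[W]=\frac{\sqrt c}{z}\,W(\zeta-W^TW)^{-1},\qquad \zeta=(1+\sqrt c\,z)(1+\sqrt c/z)>\lambda_+.\tag{2}$$
We set $k_z[W]=0$ if $\|W\|^2\ge\zeta$.

Take a polynomial $F$ and an odd $\eta\in C_c^\infty(\mathbb R)$ such that $\gamma=\mathbb E[G\eta(G)]$ is positive and at least $\|F\|$. Let $R'$ be an independent copy of $R$. The strategy is
$$Y=\gamma^{-1}F[W]+\sqrt{1-\|F\|^2/\gamma^2}\;R',\qquad P_{ij}=N^{-1/2}\eta(\sqrt N\,Y_{ij}).\tag{3}$$
The first step reweights the singular values and brings the variance to $1/N$. The second step prunes, if $\eta$ vanishes near zero. The attainability statements in Theorems 3.1, 4.1 and 5.1 use rules of this form, with $F$ and $\eta$ varying slowly with $N$.

### 3.2 Results for a token classifier

Let an input $s\in\mathbb R^{N\times M}$ consist of $N$ tokens $s_j\in\mathbb R^M$. The network applies $W$ to each token and returns the sign of $\sum_j(Ws_j)_j=\langle W,s\rangle$. It has no other weights, so every data-free method is a rule.

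Work under $\mathbb P_\sigma$ with $\sigma$ weak, and fix $\xi>0$. An input with uniform label $y=\pm1$ is $s=y(\xi/\sigma)uv^T+\Xi$, where $\Xi$ has i.i.d. $\mathcal N(0,1/M)$ entries.

**Theorem 3.1.** The accuracy of $W$ tends to $\Phi(\xi)$, and that of $S$ tends to $1$. Every rule of density $p$ has accuracy at most
$$\Phi\left(\xi\sqrt{\frac{m(p)}{1-(\sigma/\sigma_*)^4}}\right)+o_P(1),$$
and some rule of density $p$ attains this value.

The proof is in Appendix C.2. For $\sigma=\sigma_*/5$ and an unpruned accuracy of $85.1\%$, the formula gives the following values.

| Weights removed | 30% | 50% | 53% | 70% | 90% |
|---|---|---|---|---|---|
| $m(p)$ | 0.985 | 0.929 | 0.914 | 0.783 | 0.439 |
| Best accuracy (%) | 84.9 | 84.2 | 84.0 | 82.2 | 75.5 |

Here a rank-one matrix classifies almost perfectly. Yet no data-free method can remove $53\%$ of the weights and lose less than one point of accuracy. This is an example within the signal-plus-noise model, not a claim about trained transformers.

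## 4 Main theoretical results

### 4.1 Assumptions for the main theorems

Fix a set $\Sigma\subset(0,\infty)$ of possible strengths. A rule may depend on $\Sigma$.

**Assumption 1 (low-rank, delocalized signal).** A *signal* is a deterministic sequence $S=\sum_{i=1}^r\sigma_iu_iv_i^T$ in singular value form. The rank $r$ and the strengths $\sigma_i\in\Sigma$ do not depend on $N$, and $\|u_i\|_4^4+\|v_i\|_4^4=O(1/N)$.

**Assumption 2 (preservation of the output).** A rule is *faithful* if $a^T(P-S)b\to0$ for every signal and all deterministic sequences of unit vectors $a,b$.

A rule is faithful exactly when it changes the logits of every network (1) by $o_P(1)$.

A limit that holds for every signal also holds under $\mathbb P_\sigma$ for $\sigma\in\Sigma$. Indeed, choosing a nearly worst pair $(u,v)$ for each $N$ shows that the limit is uniform over $N\|u\|_4^4+N\|v\|_4^4\le K$. This quantity is tight for uniform vectors.

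### 4.2 A theorem on how much noise can be removed

Define
$$\kappa(\Sigma)=\prod_{\sigma\in\Sigma,\ \sigma<\sigma_*}(\sigma/\sigma_*)^4,$$
where an infinite product means the infimum of its finite subproducts.

**Theorem 4.1.** Suppose that $\Sigma$ contains a weak strength $\sigma$.

(a) Under $\mathbb P_\sigma$, every faithful rule of density $p$ satisfies
$$\frac{\|P\|_F^2}{\|R\|_F^2}\ge\frac{1-\kappa(\Sigma)}{m(p)}-o_P(1).$$

(b) There is a faithful rule of density $p$ for which this ratio tends to $(1-\kappa(\Sigma))/m(p)$ for every signal.

The proof is in Appendix C.2. The best decrease in loss that a faithful rule can guarantee is therefore
$$\mu\|R\|_F^2\left(1-\frac{1-\kappa(\Sigma)}{m(p)}+o_P(1)\right).$$
Even with no sparsity requirement, only the fraction $\kappa(\Sigma)$ of the decrease in [1] is available. If $\kappa(\Sigma)<1-m(p)$, faithful pruning to density $p$ increases the loss under $\mathbb P_\sigma$.

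The product runs over the strengths that *might* occur, although the lower bound uses only rank-one signals. Each further weak strength that the rule must allow for costs another factor $(\sigma/\sigma_*)^4$. Strengths above the threshold, the only ones allowed by Assumption 3 of [1], cost nothing at this order.

### 4.3 A theorem on magnitude pruning and singular value pruning

We have $\kappa(\Sigma)=0$ whenever $\Sigma$ contains an interval of weak strengths, however short.

**Theorem 4.2.** Suppose that $\kappa(\Sigma)=0$, and let $\sigma\in\Sigma$ be weak. Put
$$P^\circ_{ij}=m(p)^{-1}W_{ij}\mathbf 1\{\sqrt N|W_{ij}|>t_p\}.$$

(a) The rule $P^\circ$ is faithful, has density $p$, and satisfies $\|P^\circ\|_F^2/M\to1/m(p)$.

(b) Under $\mathbb P_\sigma$, any faithful rule of density $p$ with $\|P\|_F^2/M\le1/m(p)+o_P(1)$ satisfies $\|P-P^\circ\|_F^2=o_P(M)$.

(c) Under $\mathbb P_\sigma$, any faithful rule of rank at most $qM$, with $q>0$ fixed, satisfies
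$$\|P\|_F^2/M\ge q^{-1}\Big(\int\sqrt\lambda\,d\nu\Big)^2-o_P(1).$$

The proof is in Appendix C.3. For square matrices, $\int\sqrt\lambda\,d\nu=8/(3\pi)$. Halving the parameter count by magnitude pruning multiplies the $L_2$ penalty by about $1.08$. Halving it faithfully with two factors of rank $N/4$ multiplies the penalty by at least $2.88$. This agrees qualitatively with the experience reported in [1].

### 4.4 Key lemmas: how a pruned layer responds to a spike

The first lemma says that the response of any rule to a weak spike is given by a single inner product.

**Lemma 4.3.** Let $\sigma$ be weak and $z=\sigma^2/\sigma_*^2$.

(a) For any constant $C$ and any rule with $\|P\|_F^2\le CM$, under $\mathbb P_\sigma$,
$$u^TPv=\frac\sigma M\langle P,k_z[W]\rangle+o_P(1).$$

(b) The laws of $W$ under $\mathbb P_\sigma$ and $\mathbb P_0$ are mutually contiguous. That is, the same sequences of events have probability tending to zero under both.

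The second says that the strategy (3) multiplies a spike of strength $\sigma$ by $F(\sigma^2/\sigma_*^2)$.

**Lemma 4.4.** Let $S$ be as in Assumption 1, except that its rank and strengths need only be bounded. Let $Y,P$ be given by (3). Then $\varrho_Y$ tends to the law of $|G|$, and for deterministic unit vectors $a,b$,
$$a^TPb=a^TS\,F(S^TS/\sigma_*^2)\,b+o_P(1).$$

Both lemmas are proved in Appendix B.

## 5 Generalized results

### 5.1 A theorem on the attainable weight histograms

For $\varepsilon\ge0$, call a rule *$\varepsilon$-faithful* if Assumption 2 holds in the weaker form $|a^T(P-S)b|\le\varepsilon\sigma_*+o_P(1)$. Let $Z=\{\sigma^2/\sigma_*^2:\sigma\in\Sigma\text{ weak}\}$, and define $\kappa_\varepsilon\in[0,1]$ by
$$1-\kappa_\varepsilon=\min\big\{\|F\|^2:\ F\in H^2,\ \sqrt z\,|F(z)-1|\le\varepsilon\text{ for all }z\in Z\big\}.\tag{4}$$
For a law $\varrho$ on $[0,\infty)$ with finite second moment, let $\Gamma(\varrho)$ be the maximum of $\mathbb E[V|G|]$ over all couplings with $V\sim\varrho$.

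**Theorem 5.1.**

(a) Let $P$ be $\varepsilon$-faithful and let $\sigma\in\Sigma$ be weak. For all $C,\delta>0$,
$$\mathbb P_\sigma\big(\|P\|_F^2\le CM\ \text{ and }\ \Gamma(\varrho_P)\le\sqrt{1-\kappa_\varepsilon}-\delta\big)\to0.$$

(b) Let $\varrho\ne\delta_0$ have finite second moment and satisfy $\Gamma(\varrho)\ge\sqrt{1-\kappa_\varepsilon}$. There is an $\varepsilon$-faithful rule such that, for every signal, $\varrho_P\to\varrho$ and the fraction of zero entries is at least $\varrho(\{0\})-o_P(1)$.

The proof is in Appendix C.1. The requirements on the output thus act on the limiting histogram through one number, $\kappa_\varepsilon$.

### 5.2 A theorem on the value of an error tolerance

Allowing a small error in the output makes only a small part of the noise removable.

**Theorem 5.2.** If $\Sigma\supset(0,\sigma_*)$, then as $\varepsilon\to0$,
$$\kappa_\varepsilon=\Big(\frac4\pi+o(1)\Big)\,\varepsilon\log\frac1\varepsilon.$$

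The proof is in Appendix C.4.

### 5.3 The lower bound for a three-layer ReLU network

The obstruction also occurs in the architecture of [1, Section 4]. Under $\mathbb P_\sigma$, take $W_1=v$, $W_3=(u,-u)^T$, inputs $s=\pm1$, and
$$X(s)=\operatorname{ReLU}\big(W_3\operatorname{ReLU}(W\operatorname{ReLU}(W_1s))\big).$$
Call a rule *odd* if $P(-W,\omega)=-P(W,\omega)$. Magnitude pruning and singular value pruning are odd.

**Corollary 5.3.** Replacing $W$ by $S$ changes these logits by $o_P(1)$. Suppose that an odd rule changes $X_1-X_2$ by at most $\varepsilon\sigma_*/4+o_P(1)$ on both inputs, under $\mathbb P_\sigma$ for every weak $\sigma\in\Sigma$. Then it satisfies the conclusion of Theorem 5.1(a).

The proof is in Appendix C.5.

## References

[1] L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via a combination of the Marchenko–Pastur distribution and regularization. arXiv:2503.01922.

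[2] L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via the Marchenko–Pastur distribution. arXiv:2606.02608.

[3] C. Martin, M. Mahoney. Implicit self-regularization in deep neural networks. *J. Mach. Learn. Res.* 22, 2021.

[4] M. Staats, M. Thamm, B. Rosenow. Small singular values matter: a random matrix analysis of transformer models. arXiv:2410.17770.

[5] W. Gao, Y.-H. Liu, C. Wang, S. Oh. Rate distortion for model compression: from theory to practice. arXiv:1810.06401.

[6] B. Isik, T. Weissman, A. No. An information-theoretic justification for model pruning. arXiv:2102.08329.

[7] T. Kumar, K. Luo, M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. arXiv:2402.01089.

[8] E. Koyuncu. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337.

[9] D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM* 54, 2007.

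[10] M. Gavish, D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63, 2017.

[11] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[12] A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164, 2016.

[13] N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731.

[14] I. Johnstone, A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.* 48, 2020.

[15] J. Kosterlitz, D. Thouless, R. Jones. Spherical model of a spin-glass. *Phys. Rev. Lett.* 36, 1976.

[16] A. Guionnet, M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222, 2005.

[17] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.

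[18] Z. Bai, J. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32, 2004.

[19] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[20] J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

## Appendix A. Some facts on invariant random matrices

Let $z,\zeta$ be as in (2). Since $\langle k_z,1\rangle=1$, we have $\int\lambda(\zeta-\lambda)^{-1}d\nu=z/\sqrt c$. Theorem 2.1(2) then gives
$$\tfrac1N\operatorname{tr}(\zeta-RR^T)^{-1}=g_1+O_P(1/N),\qquad\tfrac1M\operatorname{tr}(\zeta-R^TR)^{-1}=g_2+O_P(1/N),\tag{5}$$
where
$$g_1=\frac1{1+\sqrt c/z},\qquad g_2=\frac{z/\sqrt c}{1+\sqrt c\,z},\qquad\zeta g_1g_2=\frac z{\sqrt c}.$$

A random matrix is *bi-invariant* if its law is unchanged by left and right orthogonal multiplication. Each $F[R]$ is bi-invariant. By Theorem 2.1(1), $\|F[R]\|=O_P(1)$ and $\|F[R]\|_F^2/M\to\|F\|^2$.

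**Lemma A.1.** Let $Y$ be bi-invariant, with $\|Y\|=O_P(1)$ and $\|Y\|_F^2/M\to\tau^2$.

(a) Each fixed block of $\sqrt NY$ converges in law to i.i.d. $\mathcal N(0,\tau^2)$ variables. In particular, $a^TYb\to0$ for deterministic unit vectors $a,b$.

(b) The histogram $\varrho_Y$ tends to the law of $\tau|G|$.

(c) Uniformly over matrices with $\|P\|_F^2\le CM$, we have $\langle P,Y\rangle/M\le\tau\Gamma(\varrho_P)+o_P(1)$.

*Proof.* A $k\times k$ block of $Y$ has the law of $A^TYB$, where $A,B$ are uniform orthonormal $k$-frames, independent of each other and of $Y$. The norm assumptions give $B^TY^TYB\to\tau^2I_k$. Write $A=A_0(A_0^TA_0)^{-1/2}$ with $A_0$ standard Gaussian, so that $A_0^TA_0/N\to I_k$. Given $YB$, the rows of $A_0^TYB$ are independent centered Gaussians with covariance $B^TY^TYB$. This proves (a).

By (a) and permutation invariance, the average of any bounded continuous function of the entries of $\sqrt NY$ converges in $L^2$. The second moment converges by assumption, which gives (b).

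For (c), note that $\langle P,Y\rangle/M$ is the average of $(\sqrt NP_{ij})(\sqrt NY_{ij})$. By rearrangement, it is at most the integral of the product of the quantile functions of $\varrho_P$ and $\varrho_Y$. Now use (b) and Cauchy–Schwarz. ∎

## Appendix B. Proofs of the key lemmas

### B.1 Proof of Lemma 4.3

**Step 1: An auxiliary model.** Put $\alpha=1+\sigma^2$ and $\beta=c+\sigma^2$, so that $\alpha\beta=\sigma^2\zeta$. Choose $\delta\in(0,1)$ with $\sigma(1+\delta)<\sigma_*$. Let $D$ be the set of $(x,y)\in\mathbb R^N\times\mathbb R^M$ with $|x|^2,|y|^2\in[1-\delta,1+\delta]$. Define a probability law by
$$\mathbb J(dW,dx,dy)\propto\mathbf 1_D\exp\Big(N\sigma x^TWy-\tfrac{N\alpha}2|x|^2-\tfrac{N\beta}2|y|^2\Big)\,\mathbb P_0(dW)\,dx\,dy,$$
and keep $\omega$ independent.

Set $u=x/|x|$, $v=y/|y|$ and $\theta=\sigma|x||y|<\sigma_*$. Completing the square in $W$ shows that, given $\theta$, the triple $(u,v,W)$ has law $\mathbb P_\theta$.

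Fix $\zeta'\in(\lambda_+,\zeta)$ and let $\Omega=\{\|W\|^2\le\zeta'\}$. Theorem 2.1(3) and the convexity of $\theta\mapsto\|R+\theta uv^T\|$ give $\mathbb J(\Omega)\to1$.

**Step 2: The conditional law of the spike.** For $W\in\Omega$, the law of $(x,y)$ given $W$ is a centered Gaussian law $\mathcal G_W$ conditioned on $D$. Block inversion gives the covariances under $\mathcal G_W$:
$$\mathbb Exx^T=\frac{\beta(\zeta-WW^T)^{-1}}{N\sigma^2},\qquad\mathbb Eyy^T=\frac{\alpha(\zeta-W^TW)^{-1}}{N\sigma^2},\qquad\mathbb Exy^T=\frac{\sigma}{cN}k_z[W].$$
The full covariance has norm $O(1/N)$. A quadratic form with matrix $B$ therefore has variance $O(\|B\|_F^2/N^2)$. Hence $|x|^2$, $|y|^2$ and $x^TPy$ have variance $O(1/N)$ under $\mathcal G_W$, for each $\omega$.

We have $\beta g_1/\sigma^2=c\alpha g_2/\sigma^2=1$. By (5), the $\mathcal G_W$-means of $|x|^2$ and $|y|^2$ are $1+O_P(1/N)$ under $\mathbb P_0$. The same holds under $\mathbb J$, because with probability tending to one the resolvents for $W$ and $R$ are bounded and differ by rank at most two.

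It follows that $\mathcal G_W(D)\to1$ under both laws. Under $\mathbb J$, Chebyshev's inequality now gives
$$|x|,|y|=1+O_P(N^{-1/2}),\qquad x^TPy=\frac\sigma{cN}\langle P,k_z[W]\rangle+O_P(N^{-1/2}).$$
The main term is bounded on $\Omega$. Thus (a) holds under $\mathbb J$, and $\theta=\sigma+O_P(N^{-1/2})$.

**Step 3: Return to $\mathbb P_\sigma$.** The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta'}$ has second moment $e^{N(\theta-\theta')^2}$. For any event $E$ determined by $(u,v,W,\omega)$, Cauchy–Schwarz gives
$$\mathbb P_\theta(E)^2\le e^{N(\theta-\theta')^2}\mathbb P_{\theta'}(E).$$
Now $\mathbb J(E)$ is the average of $\mathbb P_\theta(E)$, and $\sqrt N(\theta-\sigma)$ is tight. So $\mathbb J$ and $\mathbb P_\sigma$ are mutually contiguous on such events. This proves (a).

**Step 4: Comparison with $\mathbb P_0$.** Let $s_i$ be the singular values of $W$. Let $\ell(W)$ be $-\frac12\sum_i\log(\zeta-\min(s_i^2,\zeta'))$ minus its mean under $\mathbb P_0$. Integrating out $(x,y)$ shows that, on $\Omega$, the density of $W$ under $\mathbb J$ relative to $\mathbb P_0$ is
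$$C_N\,e^{\ell(W)}\,\mathcal G_W(D)$$
for a constant $C_N$.

The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\ell$ is $O(\sqrt N)$-Lipschitz. The entries have variance $1/N$, and Gaussian concentration gives $\mathbb E_0e^{\pm2\ell}=O(1)$.

The integral of the density over $\Omega$ tends to $1$, and $\mathcal G_W(D)\to1$. Hence $C_N$ is bounded away from $0$ and $\infty$. The density is therefore bounded in $L^2(\mathbb P_0)$ on $\Omega$, and bounded away from zero in $\mathbb P_0$-probability. These two properties give contiguity in the two directions. Together with Step 3, this proves (b). ∎

### B.2 Proof of Lemma 4.4

**Step 1: The spectral filter.** We first show that
$$a^TF[W]b=a^TS\,F(S^TS/\sqrt c)\,b+o_P(1).\tag{6}$$
Take $z>0$ small, so that $\zeta$ is large, and put
$$H=\begin{pmatrix}\sqrt\zeta I&-R\\-R^T&\sqrt\zeta I\end{pmatrix},\quad\mathbf S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\quad\Lambda=\sqrt\zeta\begin{pmatrix}g_1I&0\\0&g_2I\end{pmatrix}.$$
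Every bilinear form of $H^{-1}-\Lambda$ in deterministic unit vectors tends to zero. For the diagonal blocks this follows from (5) and orthogonal invariance. For the other blocks it follows from Lemma A.1(a).

Expand $(H-\mathbf S)^{-1}=\sum_jH^{-1}(\mathbf SH^{-1})^j$. The series converges geometrically with probability tending to one. Since $\mathbf S$ has bounded rank, a bilinear form of each term is a polynomial in boundedly many bilinear forms of $H^{-1}$. The bilinear forms of $(H-\mathbf S)^{-1}-(\Lambda^{-1}-\mathbf S)^{-1}$ therefore tend to zero.

The two upper right blocks are
$$W(\zeta-W^TW)^{-1}\qquad\text{and}\qquad S(\sqrt c/z-S^TS)^{-1}.$$
This proves (6) for $F=k_z$ and all small $z>0$.

Let $d_j$ be the error in (6) for $F(w)=w^j$. We have shown that $\sum_jz^jd_j\to0$ for all small $z$. Also, with probability tending to one, $|d_j|\le C^{j+1}$ for all $j$. If $d_0,\dots,d_{j-1}\to0$, it follows that $|d_j|\le O(z)+o_P(1)$, so $d_j\to0$. Induction proves (6) for polynomials.

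**Step 2: The perturbation is delocalized.** Let $Y_0$ be defined as $Y$, with $R$ in place of $W$. It satisfies Lemma A.1 with $\tau=1$. Put $\Delta=Y-Y_0=(F[W]-F[R])/\gamma$.

Expand $\Delta$ into words in $R$, $S$ and their transposes. Cut each word at its first and last signal factor. This writes $\Delta$ as a sum of boundedly many terms $O_P(1)\,xy^T$, where
$$x\in\{(RR^T)^ju_i,\ R(R^TR)^jv_i\},\qquad y\in\{(R^TR)^jv_i,\ R^T(RR^T)^ju_i\}.$$
The vector $R(R^TR)^jv_i$ has uniform direction. The vector $(RR^T)^ju_i$ is a combination of $u_i$ and a uniform unit vector in $u_i^\perp$, with coefficients $O_P(1)$. The same reasoning applies to $y$. Hence
$$|x|,|y|=O_P(1),\qquad\|x\|_4^4,\|y\|_4^4=O_P(1/N).$$
In particular, $\|\Delta\|_F=O_P(1)$ and $\sum_{i,j}\Delta_{ij}^4=O_P(N^{-2})$. The first bound and Lemma A.1(b) give the claim about $\varrho_Y$.

**Step 3: Linearization.** Gaussian integration by parts gives $\gamma=\mathbb E\eta'(G)$. Let $Q_{ij}=\eta'(\sqrt N(Y_0)_{ij})-\gamma$, and write $\circ$ for the entrywise product. By Taylor's theorem,
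$$P=N^{-1/2}\eta(\sqrt NY_0)+\gamma\Delta+Q\circ\Delta+\mathcal E,\qquad|\mathcal E_{ij}|\le C\sqrt N\Delta_{ij}^2.$$
Step 2 gives $\|\mathcal E\|_F=O_P(N^{-1/2})$.

Since $\eta$ is odd, sign changes of rows and columns show that the entries of the first term are centered and uncorrelated. Its bilinear form in $a,b$ has variance $O(1/N)$.

By (6) and Lemma A.1(a), $\gamma a^T\Delta b$ equals the claimed main term up to $o_P(1)$.

**Step 4: The remaining term.** The entries of $Q$ are bounded, and Lemma A.1(a) gives $\mathbb E[Q_{11}Q_{12}Q_{21}Q_{22}]\to0$. Hence $\mathbb E\operatorname{tr}(QQ^T)^2=o(N^4)$, and $\|Q\|=o_P(N)$.

For a term $xy^T$ of $\Delta$, write $x=x'+x''$, where $x'$ keeps the entries of modulus at most $K/\sqrt N$. Then $|x''|^2\le N\|x\|_4^4/K^2$. Split $y$ in the same way. Using $a^T(Q\circ xy^T)b=(a\circ x)^TQ(b\circ y)$ and $\|a\circ x\|_1\le|x|$, we obtain
$$|a^T(Q\circ xy^T)b|\le\frac{K^2\|Q\|}N+\max_{i,j}|Q_{ij}|\,\big(|x''||y|+|x||y''|\big).$$
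The first term tends to zero for fixed $K$. The second is at most $K^{-1}$ times a tight variable that does not depend on $K$. Letting $K\to\infty$ finishes the proof. ∎

## Appendix C. Proofs of the theorems

### C.1 Proof of Theorem 5.1

**Step 1: Reduction to finitely many strengths.** For finite $Z_0\subset Z$, let $F_0$ be the minimizer in (4) with constraints only on $Z_0$. Then
$$\sup_{Z_0}\|F_0\|^2=1-\kappa_\varepsilon.\tag{7}$$
Indeed, the constraint sets are weakly closed. Within the weakly compact ball of radius $\sup\|F_0\|$, they have the finite intersection property.

Projection onto the span of the kernels preserves the values on $Z_0$. So $F_0=\sum_{z\in Z_0}b_zk_z$ for some real $b_z$. By convexity, $\langle F,F_0\rangle\ge\|F_0\|^2$ for every $F$ feasible on $Z_0$. A polynomial can take any values on $Z_0$, so
$$\sum_{z\in Z_0}b_z\phi_z\ge\|F_0\|^2\quad\text{whenever }\sqrt z\,|\phi_z-1|\le\varepsilon\text{ for all }z\in Z_0.\tag{8}$$

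**Step 2: The lower bound.** The only consequence of $\varepsilon$-faithfulness that we use is
$$|u^TPv-\sigma|\le\varepsilon\sigma_*+o_P(1)\quad\text{under }\mathbb P_\sigma,\text{ for each weak }\sigma\in\Sigma.\tag{9}$$
Let $\mathcal B=\{\|P\|_F^2\le CM\}$ and $\phi_z=\langle P,k_z[W]\rangle/M$. Apply Lemma 4.3(a) to $P\mathbf 1_{\mathcal B}$. It gives
$$\sqrt z\,|\phi_z-1|\le\varepsilon+o_P(1)\quad\text{on }\mathcal B\tag{10}$$
under $\mathbb P_{\sigma_*\sqrt z}$.

This statement involves only $(W,\omega)$, so by Lemma 4.3(b) it holds under $\mathbb P_0$. There it holds for all $z\in Z_0$ at once. By (8) and Lemma A.1(c), on $\mathcal B$,
$$\|F_0\|^2\le\langle P,F_0[W]\rangle/M+o_P(1)\le\|F_0\|\,\Gamma(\varrho_P)+o_P(1).$$
Now use (7), and return to $\mathbb P_\sigma$ by contiguity. This proves (a).

**Step 3: Choice of the filter.** Let $F_*$ be the minimizer in (4). There are real polynomials $F_n\to F_*$ in $H^2$ with $F_n(z)\to1$ for every $z\ge1$.

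To construct them, take a Taylor polynomial $T$ of $F_*$ and add $(1-T(1))(w+\dots+w^J)/J$. The sum equals $1$ at $w=1$, and the correction has norm $|1-T(1)|/\sqrt J$, which is small for large $J$. By Runge's theorem, some polynomial is within $1/n$ of this sum on the closed unit disc, and within $1/n$ of $1$ on $[1+1/n,n+1]$. Take the real parts of its coefficients.

Convergence in $H^2$ implies pointwise convergence on $(0,1)$. Hence
$$\limsup_n\ \sigma\,|F_n(\sigma^2/\sigma_*^2)-1|\le\varepsilon\sigma_*\qquad\text{for every }\sigma\in\Sigma.\tag{11}$$

**Step 4: Choice of the entrywise map.** Let $\eta_*$ be odd and nondecreasing, with $|\eta_*(G)|\sim\varrho$. Then $\mathbb E[G\eta_*(G)]=\Gamma(\varrho)>0$. Also, $\eta_*$ vanishes on $(-t,t)$, where $\mathbb P(|G|\le t)=\varrho(\{0\})$.

Choose odd $\eta_n\in C_c^\infty$ that vanish on $[-t,t]$ and satisfy $\eta_n(G)\to\eta_*(G)$ in $L^2$. Since $\Gamma(\varrho)\ge\|F_*\|$, we may multiply them by constants tending to $1$ to ensure $\mathbb E[G\eta_n(G)]\ge\|F_n\|$ for large $n$.

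**Step 5: Passing to one rule.** Let $P^{(n)}$ be the rule (3) built from $F_n$ and $\eta_n$. For fixed $n$, Lemma 4.4 gives three conclusions:

- The difference $a^TP^{(n)}b-a^TSF_n(S^TS/\sigma_*^2)b$ tends to zero.
- The histogram tends to the law of $|\eta_n(G)|$.
- The fraction of zero entries is at least $\varrho(\{0\})-o_P(1)$.

They hold along every sequence allowed in that lemma. They are therefore uniform over unit $a,b$ and over all $S$ whose rank, norm, $N\|u_i\|_4^4$ and $N\|v_i\|_4^4$ are at most $n$.

Choose increasing $N_n$ such that, for $N\ge N_n$, all three errors are at most $1/n$ with probability at least $1-1/n$, uniformly over this class. Use $P^{(n)}$ for $N_n\le N<N_{n+1}$. By (11), this rule is $\varepsilon$-faithful, and it has the other properties in (b). ∎

### C.2 Proofs of Theorems 4.1 and 3.1

**The value of $\kappa_0$.** Let $Z$ be finite and $\varepsilon=0$. The functions vanishing on $Z$ form the subspace $BH^2$, where
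$$B(w)=\prod_{z\in Z}\frac{z-w}{1-zw},$$
and multiplication by $B$ is an isometry [20]. The feasible set in (4) is $1+BH^2$. The projection of $1$ onto $BH^2$ is $B(0)B$, so $\kappa_0=B(0)^2=\prod_{z\in Z}z^2$. By (7), $\kappa_0=\kappa(\Sigma)$ for every $\Sigma$.

**Theorem 4.1.** If $\varrho$ gives mass at most $p$ to $(0,\infty)$, Cauchy–Schwarz gives
$$\Gamma(\varrho)^2\le m(p)\int x^2\,d\varrho.\tag{12}$$
Since $m$ is continuous, Theorem 5.1(a) with $C>1/m(p)$ proves part (a).

For part (b), note that $\kappa_0<1$. Apply Theorem 5.1(b) to the law of
$$\frac{\sqrt{1-\kappa_0}}{m(p)}\,|G|\,\mathbf 1\{|G|>t_p\}.$$
It has $\Gamma=\sqrt{1-\kappa_0}$ and second moment $(1-\kappa_0)/m(p)$. The same argument gives the optimal ratio $(1-\kappa_\varepsilon)/m(p)$ for $\varepsilon$-faithful rules whenever $\kappa_\varepsilon<1$. ∎

**Theorem 3.1.** The zero matrix has accuracy at most $1/2$. A nonzero matrix $P$ has accuracy
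$$\Phi\left(\frac{\xi\sqrt M\,u^TPv}{\sigma\|P\|_F}\right).$$
This gives the claims for $W$ and $S$. The expression is scale invariant, so we may assume $\|P\|_F^2=M$. Put $z=\sigma^2/\sigma_*^2$. Lemma 4.3, Lemma A.1(c) and (12) give
$$u^TPv/\sigma\le\|k_z\|\sqrt{m(p)}+o_P(1),\qquad\|k_z\|^2=(1-z^2)^{-1}.$$
The rule of Theorem 4.1(b) for $\Sigma=\{\sigma\}$ attains the resulting bound. ∎

### C.3 Proof of Theorem 4.2

Write $m=m(p)$ and $t=t_p$.

**Step 1: Magnitude pruning is faithful.** The function $\eta(x)=x\mathbf 1\{|x|>t\}/m$ is the sum of a linear function and a bounded one. Hence $e(s)=\mathbb E\eta(G+s)$ has a bounded second derivative. Also $e(0)=0$ and $e'(0)=\mathbb E[G\eta(G)]=1$. Therefore
$$\|\mathbb EP^\circ-S\|_F^2\le CN\sum_{i,j}S_{ij}^4=O(1/N).$$
The entries of $P^\circ$ are independent with variance $O(1/N)$, so $P^\circ$ is faithful. Its density and norm follow from the convergence of $\varrho_W$ to the law of $|G|$. This proves (a).

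**Step 2: All spectral correlations are determined.** By contiguity, we may prove (b) and (c) under $\mathbb P_0$. It suffices to work on the event $\mathcal B$ with $C$ large.

By (10), $\langle P,F[W]\rangle/M\to F(0)=\int\widehat F\,\lambda\,d\nu$ for every $F$ in the span of the $k_z$, $z\in Z$. The condition $\kappa(\Sigma)=0$ implies $\sum_{z\in Z}(1-z)=\infty$. The zeros $z_j$ of a nonzero $H^2$ function satisfy $\sum_j(1-|z_j|)<\infty$ [20], so this span is dense in $H^2$. The isometry of Section 3.1 and Cauchy–Schwarz now give
$$\frac1M\langle P,Wg(W^TW)\rangle\to\int g(\lambda)\,\lambda\,d\nu\quad\text{on }\mathcal B\tag{13}$$
for every continuous $g$ on $[0,\infty)$.

**Step 3: Uniqueness.** Let $\operatorname{av}$ denote the average over entries. Put $x=\sqrt NW_{ij}$ and $y=m\sqrt NP_{ij}$. Let $A$ be the support of $P$, and let $A_0=\{|x|>t\}$.

By (13) with $g=1$, $\operatorname{av}(xy)\to m$. By hypothesis, $\operatorname{av}(y^2)\le m+o_P(1)$ and $\operatorname{av}(\mathbf 1_A)\le p+o_P(1)$. Therefore
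$$\begin{aligned}&\operatorname{av}\big((y-x\mathbf 1_A)^2\big)+\operatorname{av}\big(|x^2-t^2|\mathbf 1_{A\triangle A_0}\big)\\&\quad=\operatorname{av}(y^2)-2\operatorname{av}(xy)+\operatorname{av}\big((x^2-t^2)\mathbf 1_{A_0}\big)+t^2\operatorname{av}(\mathbf 1_A)\\&\quad\le m-2m+(m-t^2p)+t^2p+o_P(1)=o_P(1).\end{aligned}$$
The limiting law of $|x|$ has no atom at $t$. So $\operatorname{av}(\mathbf 1_{A\triangle A_0})\to0$, and then $\operatorname{av}(x^2\mathbf 1_{A\triangle A_0})\to0$. Thus $\operatorname{av}((y-x\mathbf 1_{A_0})^2)\to0$, which is (b).

**Step 4: Low rank.** Take $g(\lambda)=(\lambda+\delta)^{-1/2}$, so that $\|Wg(W^TW)\|\le1$. The inner product in (13) is then at most the nuclear norm of $P$, which is at most $\sqrt{qM}\,\|P\|_F$. Letting $\delta\to0$ proves (c). ∎

### C.4 Proof of Theorem 5.2

Substitute $h(x)=x(1-F(x^2))$ in (4). This gives
$$\kappa_\varepsilon=\max\big\{2h'(0)-\|h\|^2:\ h\in H^2\text{ odd},\ |h|\le\varepsilon\text{ on }(-1,1)\big\}.$$
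Let $0<\varepsilon\le1/2$ and $J=\pi^{-1}\log(1/\varepsilon)$.

**Step 1: A feasible function.** Take
$$h(x)=\varepsilon\sin\Big(J\log\frac{1+x}{1-x}\Big).$$
On the unit disc, $|h|\le\varepsilon e^{\pi J/2}=\sqrt\varepsilon$. Also $h'(0)=2J\varepsilon$. Hence $\kappa_\varepsilon\ge4J\varepsilon-\varepsilon$.

**Step 2: The matching bound.** We adapt the classical residue proof of Bernstein's inequality. Let $h$ be feasible, fix $\rho\in(0,1)$, and put $f(w)=h(\rho\tanh(w/2))$.

The function $f$ is analytic on the closed strip $|\operatorname{Im}w|\le\pi/2$. It is bounded there by $A=\|h\|/\sqrt{1-\rho^2}$, and by $\varepsilon$ on the real line. Integrate $f(w)/(w^2\cos Jw)$ around the strip, closing the contour at $\operatorname{Re}w=\pm n\pi/J$ and letting $n\to\infty$.

The residue at zero is $f'(0)=\rho h'(0)/2$. The residues at the points $(k+\frac12)\pi/J$ have total modulus at most
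$$\frac{\varepsilon J}{\pi^2}\sum_{k\in\mathbb Z}(k+\tfrac12)^{-2}=J\varepsilon.$$
On the vertical sides $|\cos Jw|\ge1$, so their contribution vanishes. On each horizontal side, $|\cos Jw|\ge\sinh(\pi J/2)\ge1/(4\sqrt\varepsilon)$ and $\int|w|^{-2}|dw|=2$. Hence
$$\rho h'(0)/2\le J\varepsilon+\tfrac8\pi A\sqrt\varepsilon.$$
For a constant $C_\rho$ depending only on $\rho$, it follows that
$$2h'(0)-\|h\|^2\le\frac{4J\varepsilon}\rho+C_\rho\sqrt\varepsilon\,\|h\|-\|h\|^2\le\frac{4J\varepsilon}\rho+\frac{C_\rho^2}4\,\varepsilon.$$
Divide by $\varepsilon\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\rho\to1$. ∎

### C.5 Proof of Corollary 5.3

Put $v^\pm=\operatorname{ReLU}(\pm v)$. With middle layer $P$, the two logits are the positive and negative parts of
$$X_1-X_2=\tfrac12u^TPv^\pm+\tfrac12u^T|Pv^\pm|,$$
where the absolute value is entrywise.

First take $P=W$ or $P=S$. Changing the signs of $u_j$ and of row $j$ of $W$ preserves $\mathbb P_\sigma$. It changes the sign of only the $j$-th summand of $u^T|Pv^\pm|$. Given the moduli of the summands, this sum is centered, with variance at most $\|u\|_\infty^2\|P\|^2\to0$. Since also $u^TRv^\pm\to0$, the first claim follows.

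Now let $P$ be an odd rule as in the statement. The change in $X_1-X_2$ is
$$\tfrac12u^T(P-W)v^\pm+\tfrac12u^T\big(|Pv^\pm|-|Wv^\pm|\big).$$
The map $(u,W)\mapsto(-u,-W)$ preserves $\mathbb P_\sigma$. It fixes the first term and negates the second. So the first term alone has modulus at most $\varepsilon\sigma_*/4+o_P(1)$.

Since $v=v^+-v^-$ and $u^TWv\to\sigma$, we obtain (9). This is all that the proof of Theorem 5.1(a) uses. ∎
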